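# The Worst-Case Level of Extreme Spacing Tests under Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data with a medium tail, the scaled gap between the two largest observations is asymptotically standard exponential. Rojo and Ott (2010) built a test of tail behavior on this fact. We ask how long serial dependence alone can make such a tail look, and we answer the question for the class of all stationary sequences. Every limit law of the scaled gap has mean at most $\ln 4$. The largest mass it can put above $s$ is given by an entropy formula and equals $\{\ln 4-(\pi e/2+o(1))e^{-2s}\}/s$ as $s\to\infty$. Both bounds are sharp among ergodic sequences with any prescribed medium-tailed marginal. When there is no limit law, they hold in logarithmic mean over the sample size. Under strong mixing the sharp bound in logarithmic mean is $(1-e^{-s})/s$. A nominal 5% test therefore has worst-case level about 32% under strong mixing and 46% under stationarity. Blocking the data drives the latter figure to 100%.

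## 1. Introduction

River discharges, insurance claims and financial returns are recorded over time and are seldom independent. Methods for classifying their tails are nevertheless often justified for random samples only. Schuster (1984) and Rojo (1996) classified a distribution as short-, medium- or long-tailed through the extreme spacing $S_n=X_{(n)}-X_{(n-1)}$. In a random sample from a medium tail of rate $\theta$, the variable $\theta S_n$ converges in law to $Exp(1)$. Rojo and Ott (2010) accordingly proposed
$$T_n=\hat\theta_nS_n,\qquad \hat\theta_n=-\frac{\ln\bar F_n(\ln X_{(n)})}{\ln X_{(n)}},$$
where $\bar F_n$ is the empirical survival function. Their test declares a long tail when $T_n>-\ln\alpha$. Its asymptotic level is $\alpha$ for every medium-tailed distribution.

The classical theory for dependent data suggests that this test is safe. Welsch (1972) found the possible joint limit laws of the two largest terms of a strongly mixing sequence, and Mori (1976) showed that all of them occur. See also Hsing (1988) and, for recent statistical work, Bücher and Haufs (2025). If the two terms converge jointly on the scale $1/\theta$, with a standard Gumbel limit for the maximum, Welsch's formula gives a limiting rejection probability of at most $\alpha$. These results assume both a mixing condition and a limit law for the maximum.

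Stationarity alone is known to restrict the laws of some other functionals. Lacroix (2002) treats entrance times, and Samorodnitsky and Shen (2013) treat the location of the supremum. We know of no such result for the extreme spacing.

The purpose of this paper is to find out how large dependence can make $S_n$ when the marginal distribution is held fixed. Section 2 gives examples and fixes the criterion. Section 3 solves the problem for stationary sequences. Section 4 solves it under strong mixing and derives the worst-case levels of the test. Section 5 concerns blocking. All proofs are in the Appendix.

## 2. Classification by Extreme Spacings under Dependence

Throughout, $X_1,X_2,\dots$ is strictly stationary. Its marginal $F$ is continuous and strictly increasing on an interval that is unbounded above, and $\bar F=1-F$. Following Rojo (1996), $F$ is *medium-tailed with rate* $\theta\in(0,\infty)$ if
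$$\bar F(x+t)/\bar F(x)\to e^{-\theta t}\quad\text{as }x\to\infty,\text{ for all }t>0 .$$
It is *short-tailed* if this limit is $0$ and *long-tailed* if it is $1$. In the three cases $-\ln\bar F(x)/x$ tends to $\theta$, $\infty$ and $0$, respectively.

The word *mixing* is used in the sense of ergodic theory, so it implies ergodicity. *Strongly mixing* refers to Rosenblatt's stronger condition.

Any tail can be made to look short. If the $V_i$ are independent with distribution function $F^{1/2}$, then $\max(V_i,V_{i+1})$ has marginal $F$, and $P(S_n=0)\to1$. The opposite effect is the interesting one.

**Example 1.** Let $\omega$ be a uniformly distributed 2-adic integer, and let $\nu$ be the 2-adic valuation. Let $U$ be independent of $\omega$, with density $2e^{-u}$ on $(0,\ln2)$. Then $X_i=U+\nu(\omega+i)\ln 2$ is stationary with marginal $Exp(1)$. In any run of consecutive integers the largest valuation occurs only once, so $S_n\ge\ln 2$ for all $n\geq 2$. This is the ruler sequence used in conflict-free coloring (Even *et al.* (2003)).

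At selected sample sizes there is no restriction at all, even for the normal distribution.

**Theorem 1.** *For every $F$ there are a strongly mixing stationary Markov chain with marginal $F$ and integers $n_k\to\infty$ such that $S_{n_k}\to\infty$ in probability.*

A general bound must therefore involve many sample sizes at once. For a bounded sequence $(a_n)$, define the upper logarithmic mean
$$\overline{\mathrm{lm}}\;a_n=\limsup_{N\to\infty}\frac1{\ln N}\sum_{n=2}^N\frac{a_n}{n}.$$
The lower logarithmic mean $\underline{\mathrm{lm}}$ is defined with $\liminf$. Both equal $\lim a_n$ when that limit exists.

## 3. An Entropy Bound for the Extreme Spacing

Put
$$\phi(x,y)=\int_0^x\!\!\int_0^y\frac{du\,dv}{u+v}=(x+y)\ln(x+y)-x\ln x-y\ln y .$$
For a probability vector $\ell=(\ell_1,\dots,\ell_d)$, let
$$H(\ell)=-\sum_{i=1}^d\ell_i\ln\ell_i,\qquad J(\ell)=\sum_{i=1}^{d-1}\phi(\ell_i,\ell_{i+1}).$$
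Suppose that $Z$ has law $\ell$ and that $B$ is an independent fair Bernoulli variable. Expanding the entropies gives
$$J(\ell)=\ln4-2\Delta(Z),\qquad \Delta(Z)=H(Z+B)-H(Z)\ge0. \tag{1}$$

**Definition 2.** For $s>0$, let
$$\Psi(s)=\sup\{EJ(L):EH(L)\le s\},\qquad p(s)=\Psi(s)/s ,$$
where $L$ ranges over random probability vectors taking finitely many values.

By (1), $\Psi$ records how little entropy a fair coin can add to an integer variable of given entropy. This is a question of the discrete entropy power type; see Haghighatshoar *et al.* (2014) for related inequalities. Its bearing on spacings comes from the following inequality, which holds for every data set.

**Lemma 3.** *Let $K\ge1$ be an integer and let $x_1,\dots,x_N\in[a,a+Ks]$. Let $S_{i,n}$ be the extreme spacing of $x_{i+1},\dots,x_{i+n}$. Then*
$$\frac1{N+1}\sum_{n=2}^N\sum_{i=0}^{N-n}\frac{1\{S_{i,n}\ge s\}}{n}\le K\,\Psi\Big(\frac{\ln(N+1)}K\Big),$$
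$$\frac1{N+1}\sum_{n=2}^N\sum_{i=0}^{N-n}\frac{S_{i,n}}{n}\le Ks\ln4 .$$

The main result says that these inequalities are, in the limit, all that stationarity implies about $P(\theta S_n>s)$ and the mean.

**Theorem 4.** *Let $s,c>0$ and $0<\theta<\infty$.*

*(i) If $\liminf_{x\to\infty}\{-\ln\bar F(x)/x\}\ge\theta$, then every stationary sequence with marginal $F$ satisfies*
$$\overline{\mathrm{lm}}\;P(\theta S_n\ge s)\le p(s),\qquad \overline{\mathrm{lm}}\;E\min(\theta S_n,c)\le\ln4 .$$

*(ii) Let $F$ be medium-tailed with rate $\theta$, and let $\varepsilon>0$. There is a mixing stationary sequence with marginal $F$ for which $\hat\theta_n\to\theta$ in probability and $\theta S_n$ converges in law to a variable $S$ with $P(S>s)>p(s)-\varepsilon$.*

The next theorem describes $p$.

**Theorem 5.**

*(i) The function $p$ is continuous and nonincreasing, and $p(s)=1$ if and only if $s\le\ln2$.*

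*(ii) For all $s$, $\Psi(s)\le\ln4$. If $k\ge2$ is an integer with $\pi e(k/2+1/6)\le e^{2s}$, then $\Psi(s)\ge\ln4-1/(k-1)$.*

*(iii) As $s\to\infty$, $\ \ln4-\Psi(s)\sim(\pi e/2)\,e^{-2s}$.*

Several parts of the classification thus survive arbitrary stationary dependence.

- If $F$ is short-tailed, $\theta$ may be taken arbitrarily large in Theorem 4(i). Hence $P(S_n\geq s)$ has logarithmic mean zero for every $s>0$.
- If $F$ is medium-tailed, $S_n$ cannot tend to infinity in probability. Indeed, $P(\theta S_n\geq s)\to1$ is impossible for $s>\ln2$, so Example 1 is extremal.
- If $F$ is medium-tailed, every limit law of $\theta S_n$ has mean at most $\ln4$, compared with $1$ under independence. This constant is sharp, because $ES\ge sP(S>s)$ and $\Psi(s)\to\ln4$.

## 4. Testing for an ES Medium Tail with Dependent Data

One might suspect that the departure from $Exp(1)$ requires long memory. Much of it is already present in rapidly mixing Markov chains.

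**Theorem 6.** *Let $F$ be medium-tailed with rate $\theta$, and let $s,\varepsilon>0$.*

*(i) Every strongly mixing stationary sequence with marginal $F$ satisfies*
$$\overline{\mathrm{lm}}\;P(\theta S_n\ge s)\le(1-e^{-s})/s .$$

*(ii) There is a uniformly ergodic, reversible stationary Markov chain with marginal $F$ for which $\hat\theta_n\to\theta$ in probability and*
$$\underline{\mathrm{lm}}\;P(\theta S_n>s)>(1-e^{-s})/s-\varepsilon .$$

This bound is a familiar number. It is the value about which the probability of a unique maximum oscillates for independent geometric variables with ratio $e^{-s}$ (Brands *et al.* (1994)). The chains in (ii) imitate that situation while keeping the continuous marginal $F$.

Fix a medium-tailed $F$. Let $\mathcal N$ be the class of stationary sequences with marginal $F$ for which $\hat\theta_n\to\theta$ in probability. Consistency is assumed here in order to isolate the effect of dependence on the spacing.

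**Corollary 7.** *The supremum of $\overline{\mathrm{lm}}\,P(T_n>-\ln\alpha)$ over $\mathcal N$ is $p(-\ln\alpha)$. Over the strongly mixing members of $\mathcal N$, it is $(1-\alpha)/(-\ln\alpha)$.*

Table 1 gives numerical values. Its last column comes from Theorem 5(ii) with $k=23$, $93$ and $2341$.

**Table 1.** Worst-case probability of Type I error against long tails, in logarithmic mean.

| Nominal level | Independent | Strongly mixing | Stationary |
|---|---|---|---|
| .10 | .10 | .391 | between .582 and .603 |
| .05 | .05 | .317 | between .459 and .463 |
| .01 | .01 | .215 | between .3009 and .3011 |

The critical value $(\ln4)/\alpha$ restores level $\alpha$ in logarithmic mean throughout $\mathcal N$. By Theorem 5(iii), it is nearly the smallest value that does so. For $\alpha=.05$ it is about $27.7$, in place of $3.0$.

## 5. Blocking the Data

To gain power, Rojo and Ott (2010) divide the sample into $k$ blocks and refer the sum of the block statistics to the $gamma(k,1)$ distribution. Let $T_{n,1},\dots,T_{n,k}$ be the statistics of $k$ consecutive blocks of size $n$.

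**Corollary 8.**

*(i) For every member of $\mathcal N$, every $k$ and every $c>0$,*
$$\overline{\mathrm{lm}}\;P\Big(\sum_{j=1}^kT_{n,j}>kc\Big)\le\frac{\ln4}c .$$

*(ii) For every $c<\ln4$, some mixing member of $\mathcal N$ satisfies*
$$\lim_{k\to\infty}\liminf_{n\to\infty}P\Big(\sum_{j=1}^kT_{n,j}>kc\Big)=1 .$$

The quantiles of $gamma(k,1)$ are $k+O(\sqrt k)$, and $1<\ln4$. The worst-case level of the blocked test therefore tends to one as the number of blocks grows, whatever the nominal level.

## 6. Appendix

**A family of Markov chains.** Two of the proofs use chains of the type considered by Doukhan *et al.* (1994). Let $w:\mathbb R\to(0,1]$ be measurable, and put $\bar w=\int w\,dF$ and $dG=w\,dF/\bar w$. Start with $X_1\sim F$. From state $x$ the chain stays at $x$ with probability $1-w(x)$. Otherwise it draws a fresh value from $G$.

This chain is reversible with stationary law $F$. It is aperiodic and Harris recurrent, hence strongly mixing (Bradley (2005), Section 3). If $\inf w>0$, Doeblin's condition holds and the chain is uniformly ergodic.

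The fresh values $V_1,V_2,\dots$ are independent with law $G$, and their holding times have mean $1/\bar w$. The number drawn by time $n$ is therefore asymptotic to $n'=\lfloor\bar wn\rfloor$ almost surely. The indices of the two largest values in a continuous random sample are uniformly distributed. Hence, with probability tending to one, the two largest distinct values seen by time $n$ are the two largest of $V_1,\dots,V_{n'}$. Outside an event of probability $o(1)$, it follows that
$$w\big(\max_{i\le n'}V_i\big)=1\quad\Longrightarrow\quad S_n\text{ equals the extreme spacing of }V_1,\dots,V_{n'}. \tag{2}$$

**Proof of Theorem 1:** Recursively choose $a_k\uparrow\infty$ and, inside $(a_k,a_{k+1})$, a family of $k^2$ intervals at mutual distance at least $k$. Give each interval of the $k$th family the same $F$-mass $\varepsilon_k>0$, so small that $(k+1)^2\varepsilon_{k+1}\le\varepsilon_k/2$ for all $k$. Let $w=1$ on these intervals and on $(-\infty,a_1]$. Let $w=\varepsilon_k$ on the rest of $(a_k,a_{k+1}]$.

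The part of $(a_k,\infty)$ outside the $k$th family has $G$-mass at most $2\varepsilon_k/\bar w$. Put $n_k=\lceil k^{-3/2}/\varepsilon_k\rceil$, and consider $V_1,\dots,V_{n_k'}$.

- The number of values in the $k$th family is binomial, with mean asymptotic to $k^{1/2}$.
- The expected number of pairs lying in a common interval of that family is $O(1/k)$.
- The expected number of other values above $a_k$ is $O(k^{-3/2})$.

With probability tending to one, the two largest values thus lie in different intervals of the $k$th family. By (2), $P(S_{n_k}\ge k)\to1$. ∎

**Proof of Lemma 3:** Place $x_i$ at the point $i$ of $(0,N+1)$. Give the set of subintervals $(u,v)$ the measure $du\,dv/(v-u)$. We use two facts about this measure.

First, the subintervals whose integer points are exactly $i+1,\dots,i+n$ form a unit square in the $(u,v)$ plane, on which $v-u$ has mean $n$. By Jensen's inequality, their measure is at least $1/n$.

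Second, suppose that an interval $I$ is cut in the proportions $\ell$. By the definition of $\phi$, the subintervals of $I$ containing exactly one cut have measure $|I|J(\ell)$.

Now assign to the point $i$ the level $\lceil(x_i-a)/s\rceil\in\{0,\dots,K\}$. Let $\mathcal P_k$ be the partition of $(0,N+1)$ by the points of level at least $k$, so that $\mathcal P_{K+1}$ is trivial. Each $I\in\mathcal P_{k+1}$ is cut by $\mathcal P_k$ in some proportions $\ell^{k,I}$.

A block with spacing at least $s$ has a unique point of highest level, say $k\geq1$. The corresponding subintervals lie in some $I\in\mathcal P_{k+1}$ and contain exactly one of its cuts. The left side of the first inequality is therefore at most
$$\sum_{k=1}^K\sum_{I\in\mathcal P_{k+1}}\frac{|I|}{N+1}J(\ell^{k,I})=K\,EJ(L).$$
Here $L=\ell^{k,I}$, with $k$ uniform on $\{1,\dots,K\}$ and $I$ chosen with probability $|I|/(N+1)$. By the chain rule, $K\,EH(L)$ is the entropy of $\mathcal P_1$. That partition has at most $N+1$ cells, so $K\,EH(L)\le\ln(N+1)$. This proves the first inequality.

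The spacing of a block is the length of the set of thresholds $x\in[a,a+Ks)$ that exactly one of its members exceeds. For fixed $x$, cut $(0,N+1)$ at the exceedances. By (1), the subintervals containing exactly one exceedance have measure at most $(N+1)\ln4$. Integrating over $x$ gives the second inequality. ∎

**Proof of Theorem 4(i):** Rescale so that $\theta=1$. Fix $a\in\mathbb R$ and $0<\rho<1$, and let $K=\lceil\ln(N+1)/(\rho s)\rceil$. Then
$$P\big(\max_{i\le N}X_i>a+Ks\big)\le N\bar F(a+Ks)\to0 .$$
Outside this event, apply Lemma 3 to $x_i=\max(X_i,a)$. On the event, bound the first left side in the lemma by $\sum_{n\le N}1/n$.

The truncation alters the spacing of a given block with probability at most $2F(a)$, since it has no effect when the first two members exceed $a$. Also,
$$\frac{N+1-n}{(N+1)n}=\frac1n-\frac1{N+1}.$$
Taking expectations and using stationarity gives
$$\sum_{n=2}^N\frac{P(S_n\ge s)}n\le K\Psi(\rho s)+\{2F(a)+o(1)\}\ln N .$$
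Divide by $\ln N$, and let $N\to\infty$ and then $a\to-\infty$. This gives the bound $p(\rho s)$. Let $\rho\uparrow1$ and use the continuity of $p$, proved below.

In the same way, the second inequality of the lemma gives
$$\sum_{n=2}^N\frac{E\min(S_n,c)}n\le Ks\ln4+\{2cF(a)+o(1)\}\ln N .$$
The second assertion follows. ∎

**Proof of Theorem 4(ii):** We construct a random fragmentation of the line whose law is invariant under both translations and dilations. The renewal structure in Step 2 is the usual one for a tagged fragment (Bertoin (2006)). Smilansky and Solomon (2021) study related deterministic tilings.

*Step 1. The cutting rule.* There is a random vector $L=(L_1,\dots,L_d)$ whose coordinates have densities and are bounded below by a constant $\delta>0$, and for which
$$\mu:=EH(L)>s,\qquad EJ(L)/\mu>p(s)-\varepsilon/2 . \tag{3}$$

To obtain it, start from a nearly optimal vector in Definition 2. With small probability, replace it by a very long uniform vector, so that the mean entropy becomes slightly larger than $s$. Pad all values with zeros to a common length $d$. Finally, pass to $(1-\eta)L+\eta L'$, where $\eta$ is small and $L'$ is independent and uniform on the part of the simplex where all coordinates are at least $1/(2d)$. Since $H$ and $J$ are continuous on the simplex, (3) holds.

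*Step 2. A fragmentation of the line.* To *fragment* an interval, cut it into $d$ children in the proportions $L$. Then cut each child by an independent copy of $L$, and continue indefinitely. All the intervals obtained are called *cells*.

Follow the cells that contain an independent uniform point. Their log-lengths decrease by independent copies of $\sigma=-\ln L_Z$, where $P(Z=i\mid L)=L_i$. The step $\sigma$ has a density, has mean $\mu$, and is at most $-\ln\delta$. Given the lengths so far, the point is uniform in its current cell, and that cell is fragmented afresh.

For $R>0$, take an interval $I_R$ such that $\ln(R/|I_R|)$ has the stationary renewal density $P(\sigma>y)/\mu$ on $y>0$. Position it so that $0$ is uniform in it, and fragment it. Call the resulting law $Q_R$.

Let $r<R$. By the stationarity of the renewal process, the largest cell that contains $0$ and has length at most $r$, together with its descendants, has law $Q_r$. Kolmogorov's extension theorem therefore gives a random family $\mathcal T$ of cells with all these laws. Since $\delta R\le|I_R|\le R$, the intervals $I_R$ increase to $\mathbb R$ almost surely. The log-lengths of the cells containing $0$ form a two-sided stationary renewal process of intensity $1/\mu$.

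The laws $Q_R$ determine the law of $\mathcal T$, and they correspond to one another under dilations. So $\mathcal T$ is dilation invariant.

On the event $t\in I_R$, the interval $I_R-t$ plays the role of $I_R$ for $\mathcal T-t$. Because $0$ is uniform in $I_R$, the level-$R$ laws of $\mathcal T$ and $\mathcal T-t$ differ in total variation by at most $2|t|/(\delta R)$. The same bound then holds at every level $r<R$. Letting $R\to\infty$ shows that $\mathcal T$ is translation invariant.

*Step 3. Mixing.* Let $A$ be a translation invariant event, and let $\eta>0$. Choose $r$ and a $[0,1]$-valued function $f$ of $I_r$ and its descendants such that $E|f-1_A|<\eta$. Given $\mathcal T$, let $\xi$ be uniform in $I_R$.

The points $0$ and $\xi$ are independent and uniform in $I_R$. They fall into different cells after a geometric number of generations, whose law does not depend on $R$. From then on their cells evolve independently, starting from lengths that tend to infinity in probability as $R\to\infty$.

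For a renewal process whose step has a density and a finite mean, the overshoot converges in total variation to its stationary law (Asmussen (2003), Chapter VII). Consequently
$$E\{f(\mathcal T)f(\mathcal T-\xi)\}\to(Ef)^2 .$$
The conditional density of $\xi$ is at most $1/(\delta R)$ and vanishes outside $[-R,R]$. By translation invariance, $E|f-1_A|(\mathcal T-\xi)\le2\eta/\delta$. Since $1_A(\mathcal T-\xi)=1_A(\mathcal T)$, letting $\eta\to0$ gives $P(A)=P(A)^2$. The translations therefore act ergodically.

Mixing now follows by an argument that is classical for horocycle flows. The translations form a measurable, hence strongly continuous, unitary group on the centered square integrable functions of $\mathcal T$. Let $\lambda$ be its maximal spectral type. By ergodicity, $\lambda\{0\}=0$. Conjugation by a dilation rescales time, so the class of $\lambda$-null sets is dilation invariant.

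If a Borel set $D$ is Lebesgue null, then $\int_0^\infty\lambda(aD)\,da=0$ by Fubini's theorem. Hence $\lambda(aD)=0$ for some $a$, and so $\lambda(D)=0$. Thus $\lambda$ is absolutely continuous, and the Riemann–Lebesgue lemma gives mixing.

*Step 4. Heights.* Fix an integer $m$. Let $C^{(i)}$ denote the $i$th ancestor of a cell $C$, with $C^{(0)}=C$. Give each of the $d-1$ cuts of $C$ the height
$$h(C)=\frac1m\sum_{i=0}^{m-1}\ln|C^{(i)}| .$$
A dilation by $a$ adds $\ln a$ to all heights. For a child $C'$ of $C$,
$$h(C)-h(C')=\frac1m\ln\frac{|C^{(m-1)}|}{|C'|}>\frac1m\ln\frac{|C^{(m-1)}|}{|C|}\ge0 . \tag{4}$$

Note that $0\le h(C)-\ln|C|\le-m\ln\delta$. Distinct cuts of cells $C$ and $C'$ are at least $\delta\min(|C|,|C'|)$ apart. Every interval of length $t$ contains a cell of length at least $\delta t/2$. Hence there is a constant $c_0\geq1$ such that, for all $x$,
$$\begin{gathered}\text{cuts higher than }x\text{ are at least }e^x/c_0\text{ apart, and}\\ \text{every interval of length }c_0e^x\text{ contains one.}\end{gathered} \tag{5}$$

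Let $S$ be the difference between the heights of the two highest cuts in $(0,1]$, with ties allowed. Let $C$ be the smallest cell containing $[0,1]$. Let $A$ now denote the event that $0$ and $1$ lie in adjacent children of $C$.

On $A$, exactly one cut of $C$ lies in $(0,1]$, and all other cuts there belong to descendants of $C$. By (4),
$$S\ge m^{-1}\ln\big(|C^{(m-1)}|/|C|\big)\quad\text{on }A .$$
Neither $A$ nor $C$ depends on $m$. By the strong law for the renewal process, this lower bound tends almost surely to $\mu>s$ as $m\to\infty$.

To compute $P(A)$, sum over the cells containing $0$. Their lengths $r$ have intensity $dr/(\mu r)$. In each such cell the origin has a uniform relative position $u$, and the point $1$ has relative position $v=u+1/r$. Changing variables from $r$ to $v$ gives
$$P(A)=\frac1\mu\,E\iint 1\{u<v\text{ lie in adjacent pieces of }[0,1]\text{ cut by }L\}\,\frac{du\,dv}{v-u}=\frac{EJ(L)}\mu .$$
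By (3), we can fix $m$ so large that $P(S>s)>p(s)-\varepsilon$.

*Step 5. The sequence.* Let $Y_i$ be the greatest height of a cut in $(i-1,i]$. By Step 3, $(Y_i)$ is stationary and mixing.

By dilation invariance, $P(Y_1>y)$ is the probability that $(0,e^{-y}]$ contains a cut of positive height. By (5), such cuts have a finite positive intensity $c_1$. The distribution function $F_Y$ of $Y_1$ is therefore continuous, and $1-F_Y(y)=c_1e^{-y}$ for large $y$.

Put $X_i=g(Y_i)$, where $g=F^{-1}\circ F_Y$. This sequence is mixing and has marginal $F$. For large $y$ we have $\bar F(g(y))=c_1e^{-y}$. The medium-tail condition then gives
$$\theta\{g(y+t)-g(y)\}\to t\ \text{ locally uniformly in }t,\qquad \theta g(y)\sim y. \tag{6}$$

By (5), the two highest cuts in $(0,n]$ are higher than $\ln\{n/(2c_0)\}$. For large $n$ they therefore lie in different unit intervals. By dilation invariance, the extreme spacing of $Y_1,\dots,Y_n$ then has exactly the law of $S$. By (6), $\theta S_n$ converges in law to $S$.

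Finally, $\max_{i\le n}Y_i=\ln n+O_p(1)$, by (5) and a union bound. Define $y_n$ by $g(y_n)=\ln X_{(n)}$. Then, in probability, $y_n\sim\theta\ln X_{(n)}\sim\theta\ln\ln n$. By (5), the number of $i\le n$ with $Y_i>y_n$ is within constant factors of $ne^{-y_n}$, with probability tending to one. Thus $-\ln\bar F_n(\ln X_{(n)})=y_n+O_p(1)$, and $\hat\theta_n\to\theta$ in probability. ∎

**Proof of Theorem 5:** *(i)* Cut $[0,1]$ in the proportions $\ell$. Under the measure used in Lemma 3, the subintervals containing at least one cut have measure
$$\sum_{j=2}^d\phi(\ell_1+\dots+\ell_{j-1},\ell_j)=H(\ell).$$
Removing those with exactly one cut, and using $v-u\le1$, gives
$$D:=H(\ell)-J(\ell)\ge\sum_{j\ge i+2}\ell_i\ell_j .$$
In particular, $0\le\Psi(s)\le s$. Mixing two random vectors shows that $\Psi$ is concave. Hence $p$ is continuous and nonincreasing. Mixtures of $(1)$ and $(\tfrac12,\tfrac12)$ show that $p(s)=1$ for $s\le\ln2$.

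For the converse we show that
$$J(\ell)\le\ln2+4D^{1/4}. \tag{7}$$
We may assume $D<1$. Let $j$ be the first index with $\ell_1+\dots+\ell_j>\sqrt D$. The mass to the left of $j$ is at most $\sqrt D$. By the lower bound on $D$, so is the mass to the right of $j+1$.

The term $\phi(\ell_j,\ell_{j+1})$, if present, is at most $\ln2$. For the other terms use $\phi(x,y)\le2\sqrt{xy}$, which follows from $u+v\ge2\sqrt{uv}$. By the Cauchy–Schwarz inequality, the terms on each side contribute at most $2D^{1/4}$. This proves (7).

Jensen's inequality now gives $\Psi(s)\le\ln2+4\{s-\Psi(s)\}^{1/4}$. Thus $p(s)=1$ forces $s\le\ln2$.

*(ii)* The upper bound follows from (1). For the lower bound, note that $\Delta(Z)$ is the mutual information between $B$ and $Z+B$. Hence
$$\Delta(Z)=E\,\kappa\big(2P(B=1\mid Z+B)-1\big),\qquad \kappa(u)=\sum_{r\ge1}\frac{u^{2r}}{2r(2r-1)} . \tag{8}$$
On $[-1,1]$ we have $u^2/2\le\kappa(u)\le u^2/2+u^4/5$.

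Take $Z$ binomial with parameters $k$ and $1/2$. The argument of $\kappa$ is then the average of $k+1$ independent random signs. Therefore
$$2\Delta(Z)\le\frac1{k+1}+\frac6{5(k+1)^2}\le\frac1{k-1}.$$
The Gaussian bound on entropy, applied to $Z$ plus an independent uniform variable, gives $e^{2H(Z)}\le2\pi e(k/4+1/12)$. Now use (1).

*(iii)* Taking the largest admissible $k$ in (ii) gives $\ln4-\Psi(s)\le(\pi e/2+o(1))e^{-2s}$.

For the reverse inequality, fix $\gamma>0$. Let $W$ be independent of $(Z,B)$, with $P(W=j)$ proportional to $e^{-\gamma|j|}$ on the integers. Put $q_i=P(Z+W=i)$, so that $|\ln(q_{i+1}/q_i)|\le\gamma$. By the data processing inequality and (8),
$$\Delta(Z)\ge\Delta(Z+W)\ge\frac14\sum_i\frac{(q_{i+1}-q_i)^2}{q_i+q_{i+1}} .$$

Let $f$ be the probability density that interpolates $(q_i)$ linearly. Its Fisher information satisfies
$$\int\frac{f'^2}f\le\sum_i\frac{(q_{i+1}-q_i)^2}{\min(q_i,q_{i+1})}\le8e^\gamma\Delta(Z).$$
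By Jensen's inequality on each unit interval, $-\int f\ln f\le H(Z+W')$, where $W'=W+B$. The inequality of Stam (1959) states that $\int f'^2/f\ge2\pi e\exp(2\int f\ln f)$. Combining these gives
$$\Delta(Z)\ge e^{-\gamma}\,\frac{\pi e}4\,e^{-2H(Z+W')} . \tag{9}$$

Consider any sequence of laws of $Z$ along which $\Delta(Z)\to0$. By (8), the total variation distance between $Z$ and $Z+1$ tends to zero. So does the distance between $Z+j$ and $Z+W'$, for each $j$. Hence $P(W'=j\mid Z+W')\to P(W'=j)$ in probability. Since $H(W')<\infty$, Fatou's lemma gives
$$H(Z+W')-H(Z)=H(W')-H(W'\mid Z+W')\to0 .$$

Since $\gamma$ is arbitrary, (9) shows that for each $C\in(0,\pi e/4)$ there is an $\eta>0$ such that
$$\Delta(Z)\ge\min\{\eta,\,Ce^{-2H(Z)}\}\quad\text{for all finitely supported }Z .$$
For large $s$, the tangent line of $x\mapsto Ce^{-2x}$ at $s$ lies below $\min(\eta,Ce^{-2x})$ on $[0,\infty)$. This line is decreasing. Averaging over $L$ with $EH(L)\le s$ and using (1) gives $\ln4-\Psi(s)\ge2Ce^{-2s}$. ∎

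**Proof of Theorem 6(i):** Rescale so that $\theta=1$. For $k\ge0$, let $\tau_k$ be the first $i$ with $X_i>ks$. Let $t_k$ be the least integer with $P(\tau_k\le t_k)\ge1-1/e$. Then $t_k$ is nondecreasing and $t_k\ge1/\{2\bar F(ks)\}$. Put $q_k=t_k/t_{k+1}$.

We use Theorem 1 of Abadi and Saussol (2011). It concerns a strongly mixing sequence on a countable alphabet and events determined by $k$ consecutive coordinates. If the probability of hitting the $k$th event within $k$ steps tends to zero, then the hitting times, suitably scaled, converge in law to $Exp(1)$. This applies to $\lceil X_i/s\rceil$, because $k\bar F(ks)\to0$. Hence $\tau_k/t_k$ converges in law to $Exp(1)$.

Let $a_k(n)$ be the probability that exactly one of $X_1,\dots,X_n$ exceeds $ks$ and none exceeds $(k+1)s$. We claim that
$$A_k:=\sum_{n\ge1}\frac{a_k(n)}n\le1-q_k+o(1)\qquad(k\to\infty). \tag{10}$$

A solitary exceedance in $\{1,\dots,n\}$ is preceded or followed by at least $\lceil n/2\rceil-1$ non-exceedances. By stationarity, an exceedance at a given position with $r-1$ non-exceedances on a given side has probability $P(\tau_k=r)$. Therefore
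$$a_k(n)\le nP(\tau_k=\lceil n/2\rceil).$$
It follows that $A_k\le2$. It also follows that the terms with $n/t_k\notin[\eta,1/\eta]$ contribute at most $2\eta+2e^{-1/(2\eta)}+o(1)$ to $A_k$.

For the remaining terms, consider any subsequence along which $n/t_k\to u\in(0,\infty)$ and $q_k\to q$. Divide $\{1,\dots,n\}$ into $r$ nearly equal blocks. The event defining $a_k(n)$ requires some block to have its maximum in $(ks,(k+1)s]$, with no exceedance of $ks$ before or after that block. Drop the requirement on the $\lfloor\sqrt n\rfloor$ observations on each side of the block. Strong mixing then gives
$$\limsup a_k(n)\le r\,(e^{-qu/r}-e^{-u/r})\,e^{-u(r-1)/r}.$$
As $r\to\infty$, the right side tends to $(1-q)ue^{-u}$. Thus, uniformly for $n/t_k\in[\eta,1/\eta]$,
$$a_k(n)\le(1-q_k)(n/t_k)e^{-n/t_k}+o(1).$$
Summing with weights $1/n$ and letting $\eta\to0$ proves (10).

Now let $K$ be the largest index with $t_K\le N\ln N$. Then $K\le(1+o(1))(\ln N)/s$ and $P(\tau_{K+1}\le N)\to0$. Also $P(X_{(n)}\le0)\to0$, by ergodicity. If $S_n\ge s$ and $X_{(n)}\in(ks,(k+1)s]$, the event defining $a_k(n)$ occurs. Hence
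$$\sum_{n=2}^N\frac{P(S_n\ge s)}n\le\sum_{k=0}^KA_k+o(\ln N)\le\sum_{k=0}^{K-1}(1-q_k)+o(\ln N).$$
We have $\prod_{k<K}q_k=t_0/t_K\ge1/(N\ln N)$. By the arithmetic–geometric mean inequality, the last sum is at most $K\{1-(N\ln N)^{-1/K}\}$. This expression increases with $K$, so it is at most $(1+o(1))(\ln N)(1-e^{-s})/s$. ∎

**Proof of Theorem 6(ii):** First rescale so that $\theta=1$. Fix $\delta>0$ and an integer $m$, and put $s'=s+\delta$. Let $w=1$ on the intervals $D_k=(ks',ks'+\delta]$, $k\ge1$, and let $w=1/m$ elsewhere. The corresponding chain is uniformly ergodic.

Put $g_k=G(D_k)$ and $b_k=\bar G(ks'-s)$. The medium-tail condition gives
$$\bar wg_k\sim(1-e^{-\delta})\bar F(ks'),\qquad g_{k+1}/g_k\to e^{-s'},\qquad \ln b_k\sim-ks' .$$
Since $b_k\le\sum_{i\ge k}g_i+\bar F(ks'-s)/(m\bar w)$, it follows that
$$\limsup_{k\to\infty}\frac{b_k}{g_k}\le\beta:=\frac1{1-e^{-s'}}+\frac{e^s}{m(1-e^{-\delta})} .$$

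If one of $V_1,\dots,V_{n'}$ lies in $D_k$ and the others are at most $ks'-s$, their extreme spacing exceeds $s$. These events are disjoint for different $k$. By (2),
$$P(S_n>s)\ge\sum_{k\geq 1} n'g_k(1-b_k)^{n'-1}-o(1).$$
There are $(1+o(1))(\ln N)/s'$ indices $k$ with $(\ln N)/N\le b_k\le1/\ln N$. Uniformly over these indices,
$$\sum_{n=2}^N\frac{n'}n\,g_k(1-b_k)^{n'-1}\sim\frac{g_k}{b_k} .$$
Therefore $\underline{\mathrm{lm}}\,P(S_n>s)\ge1/(s'\beta)$. Letting $m\to\infty$ and then $\delta\to0$ brings this bound arbitrarily close to $(1-e^{-s})/s$.

To check consistency, return to the original units. The tails $\bar G$ and $\bar F$ are within constant factors of each other, so $X_{(n)}\sim(\ln n)/\theta$ in probability. With probability tending to one, $\ln X_{(n)}$ lies within $1$ of $x_n=\ln\{(\ln n)/\theta\}$.

Markov's inequality gives $\bar F_n(x_n-1)=O_p(\bar F(x_n-1))$. With probability tending to one, $n\bar F_n(x_n+1)$ is at least the number of $i\le n'/2$ with $V_i>x_n+1$. That number is binomial, with mean of order $n\bar F(x_n)\to\infty$. Hence $-\ln\bar F_n(\ln X_{(n)})\sim\theta x_n$ in probability, and $\hat\theta_n\to\theta$. ∎

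**Proof of Corollary 7:** Let $s'<s<s''$. For every member of $\mathcal N$,
$$P(\theta S_n>s'')-o(1)\le P(T_n>s)\le P(\theta S_n\ge s')+o(1).$$
Apply Theorems 4 and 6 with $s=-\ln\alpha$, and use the continuity of the two bounds. ∎

**Proof of Corollary 8:** Markov's inequality and stationarity give
$$P\Big(\sum_{j=1}^kT_{n,j}>kc\Big)\le\frac{E\min(T_n^+,kc)}c=\frac{E\min(\theta S_n,kc)}c+o(1).$$
Part (i) now follows from Theorem 4(i).

For (ii), take the sequence constructed for Theorem 4(ii), with parameters chosen so that $ES>c$. This is possible because $\Psi(s)\to\ln4$. Let $S^{(j)}$ be the difference between the heights of the two highest cuts in $(j-1,j]$. The argument of Step 5 applies to $k$ blocks at once. It shows that $(T_{n,1},\dots,T_{n,k})$ converges in law to $(S^{(1)},\dots,S^{(k)})$.

By Step 3, the sequence $(S^{(j)})$ is stationary and ergodic. Hence $k^{-1}\sum_{j\le k}S^{(j)}\to ES>c$ almost surely, which proves (ii). ∎
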